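\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}[theorem]

\newcommand{\kkk}{\mathbf{K}}
\newcommand{\kt}{\mathbf{K3}}
\newcommand{\kfour}{\mathbf{K4}}
\newcommand{\kft}{\mathbf{K4.3}}
\newcommand{\sfour}{\mathbf{S4}}
\newcommand{\sft}{\mathbf{S4.3}}
\newcommand{\sfive}{\mathbf{S5}}
\newcommand{\gl}{\mathbf{GL}}
\newcommand{\grz}{\mathbf{Grz}}
\newcommand{\bw}{\mathbf{BW}}
\newcommand{\Dh}{\Diamond_0}
\newcommand{\Dv}{\Diamond_1}
\newcommand{\Bh}{\Box_0}
\newcommand{\Bv}{\Box_1}
\newcommand{\Dt}{\blacklozenge}
\newcommand{\F}{\mathfrak F}
\newcommand{\G}{\mathfrak G}
\newcommand{\HH}{\mathfrak H}
\newcommand{\M}{\mathfrak M}
\newcommand{\lcom}{{\rm (lcom)}}
\newcommand{\rcom}{{\rm (rcom)}}
\newcommand{\conf}{{\rm (conf)}}

\begin{document}

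\title{Commutators and Products with a `Tree-Omitting' Component:\\
New Failures of the Finite Model Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kurucz showed that a weakly connected component often deprives a commutator or a product of
modal logics of the finite model property (fmp). We show that much weaker restrictions on
branching have the same effect. Let $L_0$ be a transitive logic of infinite depth such that some
finite tree embeds in none of its frames, and suppose that $L_0$ is canonical, or a subframe
logic, or of finite width. Let $L_1$ be a Kripke complete logic with a frame in which some point
has infinitely many successors. We prove that no logic between $[L_0,\kkk]$ and $L_0\times L_1$
has the fmp. In particular, $L_0$ can be any transitive logic of finite width and infinite depth.
Together with known positive results, this yields exact criteria. For example, if $L_0$ is a
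subframe logic containing $\gl$ or $\grz$, then $L_0\times\sfive$ has the fmp iff $L_0$ is $\gl$,
$\grz$, or of finite depth. We also extend Kurucz's theorem on non-transitive weakly connected
frames to every finite width, and answer a question of hers by showing that the logic of two
commuting $\kft$-operators lacks the fmp.
\end{abstract}

\section{Introduction}\label{intro}

A modal logic has the \emph{finite model property} (\emph{fmp}) if each formula outside it is
refuted in one of its finite frames. We study this property for bimodal logics whose two
modalities interact like the two directions of a grid. The \emph{commutator} $[L_0,L_1]$ of
unimodal logics $L_0$ and $L_1$ is axiomatised by $L_0$ for $\Bh$, $L_1$ for $\Bv$, and
\begin{equation}\label{commut}
\Bv\Bh p\to\Bh\Bv p,\qquad \Bh\Bv p\to\Bv\Bh p,\qquad \Dh\Bv p\to\Bv\Dh p.
\end{equation}
In a frame $(W,R_0,R_1)$, these three axioms express, in turn,
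\begin{align*}
\text{\lcom}\qquad & \forall x,y,z\ (xR_0yR_1z\to\exists u\ xR_1uR_0z),\\
\text{\rcom}\qquad & \forall x,y,z\ (xR_1yR_0z\to\exists u\ xR_0uR_1z),\\
\text{\conf}\qquad & \forall x,y,z\ \bigl(xR_1y\land xR_0z\to\exists u\ (yR_0u\land zR_1u)\bigr).
\end{align*}
The commutator is contained in the \emph{product} $L_0\times L_1$, the logic of all products of
frames for the components \cite{GS98,gkwz03}. The earlier results closest to ours are the
following.

(I) If $L_0$ is finitely Horn axiomatisable and $L_1$ is $\kkk$ or $\sfive$, then
$[L_0,L_1]=L_0\times L_1$, and this logic has the fmp \cite{GS98,Shehtman05}. This applies to
$L_0=\kfour$ and $L_0=\sfour$.

(II) Bezhanishvili and Khan \cite{BK25} prove the fmp for $[\gl,\sfive]=\gl\times\sfive$, for
$[\grz,\sfive]$, and for $\grz\times\sfive$. Further, if $L_0$ is a Kripke complete logic of finite
depth containing $\gl$ or $\grz$, then every extension of $[L_0,\sfive]$ is locally tabular and so
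has the fmp (\cite{Bez01}, see \cite[Thm.~3.17]{BK25}; for $\gl$ see also \cite[Thm.~4.1]{SS26}).

(III) Commutators and products of two transitive logics such as $\kfour$, $\sfour$, $\kft$, $\gl$
or $\grz$ lack the fmp \cite{gkwz05}. Here both components need frames of unbounded depth.

(IV) When the second component is as simple as $\kkk$ or $\sfive$, linearity of the first one can
still destroy the fmp. This was shown for $\mathbf{GL.3}$ by Gabelaia \cite{Gabelaia05}. Kurucz
\cite[Thms.~1 and 2]{Kurucz17} proves two general theorems of this kind, covering $\kft$, $\sft$,
and the logic $\kt$ of all weakly connected frames. Both theorems assume that the first component
has width one: any two successors of a point are comparable.

\medskip
A wide gap separates (IV) from $\kfour$, $\sfour$, $\gl$ and $\grz$, whose frames contain all
finite trees. Our main result, Theorem~\ref{t:main}, shows that \emph{omitting a single finite
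tree} already destroys the fmp, provided that the first component is a transitive logic of
infinite depth which is canonical, or a subframe logic, or of finite width. The second component
is only required to be Kripke complete and to have a frame with a point that has infinitely many
successors.

The theorem applies to all transitive logics of finite width and infinite depth, and also to many
logics of unbounded width. In two natural families it closes the gap. Among the logics of infinite
depth determined by universal classes of reflexive and transitive frames, $\sfour$ is the only one
whose commutator or product with $\kkk$ or $\sfive$ has the fmp. Among the subframe logics
containing $\gl$ or $\grz$, those listed in (II) are the only ones whose commutator or product with
$\sfive$ has the fmp.

We prove two further results. We extend the non-transitive theorem \cite[Thm.~1]{Kurucz17} from
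width one to width $k$, for logics having a suitable product frame of that width. We also show that
two commuting $\kft$-operators force infinite frames without the help of confluence, which answers
the last question of \cite{Kurucz17}.

Our proofs build on \cite{Kurucz17}. From there we take the plan of carrying a rank along $R_1$
and increasing it along $R_0$, and also the use of the `tick trick' of \cite{Spaan93,gkwz05}.
Without linearity, a fixed rank is no longer enough, as a cluster on a side branch can make it
infinite. The main new ingredient is a rank that is redefined at every step so as to ignore such
clusters (Lemma~\ref{l:fork}). This is combined with an extremal argument, which finds a place in
the frames of $L_0$ where there is room for one long chain but not for two.

Section~\ref{defs} fixes the terminology, Section~\ref{results} states the theorems, and
Section~\ref{proofs} contains their proofs. In Section~\ref{disc} we examine which of the
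assumptions are needed.

\section{Bimodal logics, product frames and trees}\label{defs}

For unexplained notions we refer to \cite{cz,gkwz03}. All logics are normal, and all frames are
Kripke frames. We write $\Bh^+\alpha$ for $\alpha\land\Bh\alpha$. In a frame $(W,R)$, we say that
$x$ \emph{sees} $y$ if $xRy$, and we let $R(x)=\{y:xRy\}$. A frame \emph{branches infinitely} if
$R(x)$ is infinite for some $x$. Each of $\kkk$, $\kfour$, $\sfour$, $\sfive$, $\gl$, $\sft$ and
$\mathbf{Diff}$ has such a frame.

The \emph{product} $\F_0\times\F_1$ of frames $\F_i=(W_i,Q_i)$ is the 2-frame
$(W_0\times W_1,R_0,R_1)$ in which $R_i$ acts as $Q_i$ on coordinate $i$ and fixes the other
coordinate. For Kripke complete $L_0$ and $L_1$, the logic $L_0\times L_1$ consists of the formulas
valid in $\F_0\times\F_1$ whenever $\F_i$ is a frame for $L_i$, $i=0,1$.

Points $x$ and $y$ are \emph{comparable} if $x=y$, $xRy$ or $yRx$. A frame has \emph{width at most}
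$k$ if among any $k+1$ successors of a point, two are comparable. These are exactly the frames for
the logic $\bw_k$ axiomatised by
\[
\bigwedge_{i\le k}\Diamond p_i\to\bigvee_{i\ne j}\Diamond\bigl(p_i\land(p_j\lor\Diamond p_j)\bigr).
\]
Width at most one is weak connectedness, and $\bw_1=\kt$. A logic is \emph{transitive} if it
contains $\kfour$. A transitive logic is \emph{of finite width} if it contains some $\bw_k$; such
logics are Kripke complete \cite{Fine74}. It is a \emph{subframe logic} if it is Kripke complete
and its class of frames is closed under taking substructures \cite{Fine85}. A logic is
\emph{canonical} if it is valid in its canonical frame.

A strict partial order $(P,<)$ \emph{embeds} in a frame $(W,R)$ if there is an injection
$f\colon P\to W$ such that, for all \emph{distinct} $a,b\in P$,
\[
f(a)Rf(b)\quad\text{iff}\quad a<b.
\]
So the points $f(a)$ may be reflexive or irreflexive. An \emph{$n$-chain} in a frame is a list of
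$n$ distinct points, each of which sees all later ones and no earlier one. Two chains are
\emph{parallel} if no point of one is comparable with a point of the other. A transitive logic is
\emph{of infinite depth} if its frames contain $n$-chains for all $n$, and \emph{of finite depth}
otherwise.

A \emph{finite tree} is a finite strict partial order with a least element, in which the
predecessors of each element are linearly ordered. A transitive logic \emph{omits} a finite tree
$T$ if $T$ embeds in none of its frames. For instance, a transitive logic containing $\bw_k$ omits
the tree made of a root and $k+1$ leaves.

Finally, let $C$ be a finite tree with a distinguished leaf $z$. The order $C[\omega]$ is obtained
by putting an infinite descending sequence of new points above $z$:
\[
z<\dots<h_2<h_1<h_0.
\]
Thus, for $c\in C$, we have $c<h_n$ iff $c\le z$. We let $C[n]$ be the restriction of $C[\omega]$
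to $C\cup\{h_i:i<n\}$. The tree $C[n,n]$ is obtained from $C$ by putting two parallel $n$-chains
above $z$.

\section{Results}\label{results}

\begin{theorem}\label{t:frames}
Let $C$ be a finite tree with a distinguished leaf, and let $N\ge1$. Suppose that a bimodal logic
$L$ meets the following conditions:
\begin{itemize}
\item $[\kfour,\kkk]\subseteq L$, and $C[N,N]$ does not embed in $(W,R_0)$ for any finite frame
$(W,R_0,R_1)$ for $L$;
\item $L$ has a frame $\F_0\times\F_1$ such that $C[\omega]$ embeds in $\F_0$ and $\F_1$ branches
infinitely.
\end{itemize}
Then $L$ lacks the fmp.
\end{theorem}

The case when $C$ is a single point and $N=1$ gives \cite[Thm.~2]{Kurucz17}. The freedom to choose
$C$ and $N$ leads to our main theorem, in which no particular frame for the first component has to
be supplied.

\begin{theorem}\label{t:main}
Suppose that
\begin{itemize}
\item $L_0$ is a transitive logic of infinite depth that omits some finite tree;
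\item $L_0$ is canonical, or a subframe logic, or of finite width;
\item $L_1$ is Kripke complete and has an infinitely branching frame.
\end{itemize}
Then every logic between $[L_0,\kkk]$ and $L_0\times L_1$ lacks the fmp.
\end{theorem}

\begin{corollary}\label{c:width}
If $L_0$ is any transitive logic of finite width and infinite depth, and $L_1$ is as in
Theorem~\ref{t:main}, then every logic between $[L_0,\kkk]$ and $L_0\times L_1$ lacks the fmp.
\end{corollary}

In the next two corollaries, the `if' directions are the known results (I) and (II) of
Section~\ref{intro}.

\begin{corollary}\label{c:univ}
Let $L_0$ be a logic of infinite depth, determined by a class of reflexive and transitive frames
that is definable by universal first-order sentences. Let $L_1$ be $\kkk$ or $\sfive$, and let $L$
be $[L_0,L_1]$ or $L_0\times L_1$. Then $L$ has the fmp iff $L_0=\sfour$.
\end{corollary}

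\begin{corollary}\label{c:gl}
Let $L_0$ contain $\gl$ or $\grz$, and be a subframe logic or of finite width. Let $L$ be
$[L_0,\sfive]$ or $L_0\times\sfive$. Then $L$ has the fmp iff $L_0$ is $\gl$, $\grz$, or of finite
depth.
\end{corollary}

We turn to components that need not be transitive. For $k\ge1$, let $\HH_k$ be the frame obtained
from $(\omega+1,>)$ by giving each $n\le\omega$ new successors $n^1,\dots,n^{k-1}$, which see
nothing and are seen only by $n$. This is a frame for $\bw_k$. As $\HH_1=(\omega+1,>)$, the case
$k=1$ of the next theorem gives \cite[Thm.~1]{Kurucz17}.

\begin{theorem}\label{t:nontrans}
Let $k\ge1$, and suppose that a bimodal logic $L$ meets the following conditions:
\begin{itemize}
\item $[\bw_k,\kkk]\subseteq L$;
\item $L$ has a frame $\HH_k\times\F_1$ such that $\F_1$ branches infinitely.
\end{itemize}
Then $L$ lacks the fmp.
\end{theorem}

\begin{corollary}
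If $k\ge1$ and $L_1$ is as in Theorem~\ref{t:main}, then every logic between $[\bw_k,\kkk]$ and
$\bw_k\times L_1$ lacks the fmp.
\end{corollary}

Lastly, we drop confluence. Let $[L_0,L_1]^{\mathit{com}}$ be defined like $[L_0,L_1]$, but with
only the first two axioms in \eqref{commut}.

\begin{theorem}\label{t:com}
Suppose that a bimodal logic $L$ meets the following conditions:
\begin{itemize}
\item $[\kt,\kt]^{\mathit{com}}\subseteq L$;
\item $(\omega+1,>)\times(\omega+1,>)$ is a frame for $L$.
\end{itemize}
Then $L$ lacks the fmp.
\end{theorem}

\begin{corollary}
The logic $[\kft,\kft]^{\mathit{com}}$ of two commuting $\kft$-operators lacks the fmp.
\end{corollary}

\section{Proofs}\label{proofs}

We write $x\models\alpha$ when the model is clear. Trees will be described by a variant of Fine's
subframe formulas \cite{Fine85}. For a finite tree $C$, take variables $e_c$ $(c\in C)$ and put
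\[
\tau_C=\bigwedge_{c\in C}\Bigl(e_c\to\bigwedge_{d>c}\Dh e_d\land
\bigwedge_{d\not\ge c}\Bh^+\neg e_d\Bigr).
\]
If $f$ embeds $C$ in a frame and each $e_c$ holds at $f(c)$ only, then $\tau_C$ holds everywhere.
Conversely:

\begin{lemma}\label{l:tree}
Let $c_0$ be the root of $C$, and let $c_{i+1}$ be a child of $c_i$ for $i<\ell$. Suppose that, in
a model with transitive $R_0$, we have $y_0R_0\dots R_0y_\ell$, $y_0\models\Bh^+\tau_C$, and
$y_i\models e_{c_i}$ for $i\le\ell$. Then there is an embedding $g$ of $C$ in $(W,R_0)$ such that
$g(c_i)=y_i$ for $i\le\ell$, and $g(c)\models e_c$ for all $c\in C$.
\end{lemma}

\begin{proof}
Put $g(c_i)=y_i$, and define the other values from the root upwards: if $d$ is a child of $c$, use
$\tau_C$ at $g(c)$ to choose $g(d)\in R_0(g(c))$ satisfying $e_d$. By transitivity, $c<d$ implies
$g(c)R_0g(d)$. If $d\not\ge c$, then $g(c)\models\Bh^+\neg e_d$, so $g(c)$ neither equals nor sees
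$g(d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:frames}.]
Since $C[N,N]$ embeds in $C[N+1,N+1]$, we may assume that $N\ge2$.

Fix variables $s$ and $t$. A point of a model is \emph{marked} if it satisfies $s$. We write $xSy$
if $xR_0y$, both points are marked, and exactly one of them satisfies $t$. The diamond of $S$ is
expressed by
\[
\Dt\alpha=s\land\Bigl(\bigl(t\land\Dh(s\land\neg t\land\alpha)\bigr)\lor
\bigl(\neg t\land\Dh(s\land t\land\alpha)\bigr)\Bigr).
\]
Take further variables $p_1,\dots,p_{6N}$, let $p_0=\top$, and put
$\lambda_j=p_j\land\bigwedge_{i>j}\neg p_i$ for $0\le j\le 6N$. Each point satisfies exactly one
$\lambda_j$, and we call this $j$ its \emph{level}. The formula $\varphi_N$ has six conjuncts:
\begin{align}
\label{tick}  & \Bh\bigwedge_{\alpha\in\{s,\neg s,t,\neg t\}}(\alpha\to\Bv\alpha),\\
\label{start} & \Dh(\Dt^{5N-1}\top\land\neg\Dt^{5N}\top),\\
\label{col}   & \Bh(\Dt^{3N}\top\to\Dv\lambda_{3N}),\\
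\label{row}   & \Bv\Dh(s\land\lambda_{6N-1}),\\
\label{mon}   & \Bv\Bh\bigwedge_{0\le i<j\le 6N}\bigl(s\land\lambda_i\to\neg\Dh(s\land\lambda_j)\bigr),\\
\label{step}  & \Bv\Bh\bigwedge_{0<j<6N}(s\land\lambda_j\to\Dt\lambda_{j-1}\land\neg\Dt\lambda_j).
\end{align}

\begin{lemma}\label{l:fork}
Let $(W,R_0,R_1)$ be a finite 2-frame with transitive $R_0$, satisfying \lcom, \rcom\ and \conf.
Suppose that $w\models\varphi_N$ in a model on this frame. Then there is $y\in R_1(w)$ such that
$R_0(y)$ contains two parallel $N$-chains of marked points.
\end{lemma}

\begin{proof}
Throughout, `sees', `chain' and `parallel' refer to $R_0$. Call a formula \emph{plain} if it is
built from $s$ and $t$ using the Booleans and $\Dh$. Call a set $D$ of marked points \emph{good} if
\begin{itemize}
\item $D$ is the truth set of a plain formula, and
\item every marked point that sees a point of $D$ belongs to $D$.
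\end{itemize}
For good $D$ and $x\in D$, let $\rho_D(x)\le\infty$ be the supremum of those $n$ for which there is
an $S$-path $x=x_1Sx_2S\dots Sx_n$ lying in $D$. Repetitions are allowed, and we call $n$ the
\emph{length} of the path. For $x\notin D$, let $\rho_D(x)=0$.

If $\delta$ defines $D$, then the condition $\rho_D\ge n$ is defined by $\delta_n$, where
$\delta_1=\delta$ and $\delta_{n+1}=\delta\land\Dt\delta_n$. So for finite $n$, both $\rho_D\ge n$
and $\rho_D=n$ are defined by plain formulas.

\begin{claim}\label{c:rank}
Let $D$ be good.
\begin{itemize}
\item[{\rm (a)}] If $x$ is marked and $xR_0x'$, then $\rho_D(x)\ge\rho_D(x')$.
\item[{\rm (b)}] If $0<\rho_D(x)=n<\infty$, then there is an $S$-path $x=a_n,a_{n-1},\dots,a_1$
with $\rho_D(a_i)=i$ for all $i$. This path is an $n$-chain.
\item[{\rm (c)}] If $wR_0xR_1x'$, then $\rho_D(x)=\rho_D(x')$.
\end{itemize}
\end{claim}

\begin{proof}
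(a) We may assume that $x'\in D$, and so $x\in D$. Take an $S$-path in $D$ starting at $x'$. If
$xSx'$, put $x$ in front of it. Otherwise $x$ and $x'$ agree on $t$, and by transitivity we can
replace the first point of the path by $x$.

(b) Take an $S$-path $x=a_n,\dots,a_1$ in $D$. Clearly $\rho_D(a_i)\ge i$, and $\rho_D(a_i)>i$
would give $\rho_D(x)>n$. The path is a chain by transitivity and (a).

(c) Let $Z=\{(x,x'):wR_0xR_1x'\}$. By \eqref{tick}, $Z$-related points agree on $s$ and $t$. As
$R_0$ is transitive, \conf\ and \rcom\ give the forth and back conditions for $Z$ with respect to
$R_0$. So $Z$-related points agree on all plain formulas.
\end{proof}

The set $X$ of all marked points is good. Let $D_0=\{x:\rho_X(x)>3N\}$. This is the truth set of
$\Dt^{3N}\top$, and it is good by Claim~\ref{c:rank}(a). Call a set $D$ \emph{live} if
\[
D\text{ is good},\qquad D\subseteq D_0,\qquad\text{and}\qquad
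\rho_D(x)=2N\text{ for some }x\in R_0(w).
\]
The set $D_0$ is live. Indeed, by \eqref{start} there is $x\in R_0(w)$ with $\rho_X(x)=5N$. By
Claim~\ref{c:rank}(b), $\rho_{D_0}(x)\ge2N$. An $S$-path of length $2N+1$ in $D_0$ extends to one of
length $5N+1$ in $X$, and so $\rho_{D_0}(x)=2N$.

As $W$ is finite, there is a live set $D$ that is minimal under inclusion. Assuming that the lemma
fails, we will show that
\[
E=\{v\in X:\text{$v$ equals or sees a point $a$ with $\rho_D(a)=N$}\}
\]
is a smaller live set. This set is defined by a plain formula, and so it is good by transitivity.
By Claim~\ref{c:rank}(a), $\rho_D\ge N\ge2$ on $E$. By Claim~\ref{c:rank}(b), $\rho_D$ takes the
value $1$ somewhere. Hence $E\subsetneq D$.

Take $x\in R_0(w)$ with $\rho_D(x)=2N$. As $x\in D_0$, by \eqref{col} there is $u\in R_1(x)$ of
level $3N$. By Claim~\ref{c:rank}(c), $\rho_D(u)=2N$; in particular, $u$ is marked. By \lcom, there
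is $y$ with $wR_1yR_0u$. Let $Y=X\cap R_0(y)$. Then $u\in Y$, and $Y$ contains every marked point
seen by one of its points. By our assumption,
\begin{equation}\label{nofork}
Y\text{ does not contain two parallel $N$-chains.}
\end{equation}
By \eqref{mon}, levels never increase along $R_0$ within $Y$. By \eqref{step}, each point of $Y$ of
level $j<6N$ starts an $S$-path whose points have levels $j,j-1,\dots,0$. By the previous sentence
and transitivity, such a path is a chain.

\begin{claim}\label{c:zero}
No point of $Y\cap E$ has level $0$.
\end{claim}

\begin{proof}
Take an $S$-path $u=u_{3N},\dots,u_1$, where $u_j$ has level $j$. If some $u_j$ with $j\le N$ were
in $D$, then all of $u_{3N},\dots,u_N$ would be in $D$, giving $\rho_D(u)\ge2N+1$. So
$u_N,\dots,u_1$ is an $N$-chain in $Y\setminus D$, and its points have positive levels.

Suppose that some point of $Y\cap E$ has level $0$. It equals or sees a point $a$ with
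$\rho_D(a)=N$. By Claim~\ref{c:rank}(b), $a$ starts an $N$-chain in $Y\cap D$, and all points of
this chain have level $0$. The two chains are disjoint. No point of the first sees a point of the
second, because $D$ is good. No point of the second sees a point of the first, because levels do
not increase. This contradicts \eqref{nofork}.
\end{proof}

\begin{claim}\label{c:next}
There is $v\in Y$ with $\rho_E(v)=2N$.
\end{claim}

\begin{proof}
By \eqref{row}, $Y$ contains an $S$-path $v_{6N-1},\dots,v_0$, where $v_j$ has level $j$. By
Claim~\ref{c:rank}(b), it also contains a chain $u=a_{2N},\dots,a_1$ with $\rho_D(a_i)=i$. Consider
the $N$-chains
\[
v_{4N},\dots,v_{3N+1}\qquad\text{and}\qquad a_{2N},\dots,a_{N+1}.
\]
The levels are greater than $3N$ in the first, and at most $3N$ in the second. So the chains are
disjoint, and no point of the second sees a point of the first. By \eqref{nofork}, some point of
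the first sees a point of the second. By transitivity, each of $v_{6N-1},\dots,v_{4N}$ then sees
$a_N$, and so belongs to $E$. Thus $\rho_E(v_{6N-1})\ge2N$.

On the other hand, an $S$-path in $E$ starting at $v_{6N-1}$ stays in $Y$. By Claim~\ref{c:zero},
its levels lie between $1$ and $6N-1$, and so they strictly decrease by \eqref{mon} and
\eqref{step}. Hence $\rho_E(v_{6N-1})$ is finite. Now apply Claim~\ref{c:rank}(b) to $E$ and
$v_{6N-1}$.
\end{proof}

For $v$ as in Claim~\ref{c:next} we have $wR_1yR_0v$. By \rcom, there is $x'$ with $wR_0x'R_1v$,
and $\rho_E(x')=2N$ by Claim~\ref{c:rank}(c). So $E$ is live, contrary to the minimality of $D$.
This proves Lemma~\ref{l:fork}.
\end{proof}

Next, we place $\varphi_N$ at the distinguished leaf $z$ of $C$. Let $c_0<\dots<c_\ell=z$ be the
branch of $C$ leading to $z$. Put
\[
\theta_\ell=\Bv e_z\land\varphi_N,\qquad
\theta_i=\Bv e_{c_i}\land\Dh\theta_{i+1}\quad(i<\ell),
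\]
and let $\varphi_{C,N}$ be the conjunction of $\theta_0$ and
\begin{equation}\label{context}
\Bv\Bh^+\Bigl(\tau_C\land\bigwedge_{c\in C}(s\to\Bh^+\neg e_c)\land
\bigwedge_{c\not\le z}(e_c\to\Bh\neg s)\Bigr).
\end{equation}

\begin{lemma}\label{l:embed}
If $\varphi_{C,N}$ is satisfiable in a finite frame $(W,R_0,R_1)$ for $[\kfour,\kkk]$, then
$C[N,N]$ embeds in $(W,R_0)$.
\end{lemma}

\begin{proof}
Let $w_0\models\varphi_{C,N}$, and choose $w_0R_0\dots R_0w_\ell$ with $w_i\models\theta_i$.
Lemma~\ref{l:fork} gives $y_\ell\in R_1(w_\ell)$ and two parallel $N$-chains of marked points in
$R_0(y_\ell)$. Applying \lcom\ for $i=\ell-1,\dots,0$, we find $y_i$ with $w_iR_1y_iR_0y_{i+1}$.
Then $y_i\models e_{c_i}$ for all $i\le\ell$, and the bracketed formula in \eqref{context} holds at
$y_0$ and throughout $R_0(y_0)$.

Let $g$ be the embedding given by Lemma~\ref{l:tree}, and let $a$ be a point of one of the two
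chains. By \eqref{context}, $a$ neither equals nor sees any $g(c)$, and $g(c)$ does not see $a$ if
$c\not\le z$. If $c\le z$, then $g(c)$ sees $a$ by transitivity. So $g$ and the two chains together
form an embedding of $C[N,N]$.
\end{proof}

\begin{lemma}\label{l:sat}
If $C[\omega]$ embeds in $\F_0$ and $\F_1$ branches infinitely, then $\varphi_{C,N}$ is satisfiable
in $\F_0\times\F_1$.
\end{lemma}

\begin{proof}
Identify $C[\omega]$ with its image in $\F_0$. Let $r$ have infinitely many successors in
$\F_1=(W_1,Q_1)$, and choose $m\colon W_1\to\omega$ mapping $Q_1(r)$ onto $\omega$. For each
$y\in W_1$, make
\begin{itemize}
\item $e_c$ true at $(c,y)$,
\item $s$ true at $(h_n,y)$ for all $n$, and $t$ true at $(h_n,y)$ for odd $n$,
\item $p_j$ true at $(h_n,y)$ for $n\ge m(y)+j$, where $1\le j\le6N$,
\end{itemize}
and make the variables false elsewhere. The longest $S$-path from $(h_n,y)$ has length $n+1$, and
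the level of $(h_n,y)$ is $\min\bigl(6N,\max(0,n-m(y))\bigr)$.

We check $\varphi_N$ at $(z,r)$. Formula \eqref{tick} holds as $s$ and $t$ do not depend on $y$.
The point $(h_{5N-1},r)$ witnesses \eqref{start}. For \eqref{col}, given $n\ge3N$, take
$y\in Q_1(r)$ with $m(y)=n-3N$. For \eqref{row}, given $y$, take $n=m(y)+6N-1$. For fixed $y$, the
level of $(h_n,y)$ is a non-decreasing function of $n$. It is $0$ at $n=m(y)$, and it takes a value
$j$ with $0<j<6N$ exactly at $n=m(y)+j$. This gives \eqref{mon} and \eqref{step}.

It follows that $(c_i,r)\models\theta_i$ for $i=\ell,\dots,0$. The bracketed formula in
\eqref{context} holds everywhere, by the definition of $C[\omega]$. So
$(c_0,r)\models\varphi_{C,N}$.
\end{proof}

By Lemma~\ref{l:sat}, $\neg\varphi_{C,N}\notin L$. By Lemma~\ref{l:embed}, this formula is valid in
all finite frames for $L$.
\end{proof}

\medskip
\begin{proof}[Proof of Theorem~\ref{t:main}.]
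We first find $C$ and $N$, and then a frame in which $C[\omega]$ embeds.

\begin{lemma}\label{l:extremal}
Let $L_0$ be a transitive logic of infinite depth that omits some finite tree. Then there are a
finite tree $C$ with a distinguished leaf and $N\ge1$ such that $L_0$ omits $C[N,N]$, but omits
$C[n]$ for no $n<\omega$.
\end{lemma}

\begin{proof}
For a finite tree $T$ and $n\ge1$, let $T^n$ be the tree obtained by replacing each point of $T$
with an $n$-chain. Call $T$ \emph{long} if $L_0$ omits none of the $T^n$. The one-point tree is
long, because $L_0$ is of infinite depth.

Call a finite tree \emph{binary} if each point has either two children or none. By induction on
height, every finite tree embeds in a binary one. So some binary tree is not long. Let $U$ be a
smallest such tree. It has a point $a$ whose two children are leaves. Removing these leaves gives a
long tree $T$.

Choose $N$ such that $L_0$ omits $U^N$. Let $C=T^N$, and let $z$ be the top of the chain replacing
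$a$. Then $C[N,N]$ is isomorphic to $U^N$, while $C[n]$ embeds in $T^{N+n}$.
\end{proof}

For logics of finite width we use Fine's completeness theorem, in the form in which it is proved
in \cite{Fine74}; see also \cite[Sect.~10.4]{cz}. A point $\Gamma$ of a transitive canonical frame
is \emph{noneliminable} if some formula in $\Gamma$ belongs to no $\Delta$ such that $\Gamma$ sees
$\Delta$ but $\Delta$ does not see $\Gamma$.
\begin{quote}
{\bf Fine's theorem.} Let $L_0$ be a transitive logic of finite width, and take its canonical frame
for a language with finitely many variables. The restriction of this frame to its noneliminable
points is a frame for $L_0$.
\end{quote}

\begin{lemma}\label{l:limit}
Let $L_0$ be a transitive logic that is canonical, or a subframe logic, or of finite width. If
$L_0$ omits $C[n]$ for no $n<\omega$, then $C[\omega]$ embeds in a frame for $L_0$.
\end{lemma}

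\begin{proof}
For each $n$, let $f_n$ embed $C[n]$ in a frame $\G_n$ for $L_0$.

\emph{Case 1: $L_0$ is canonical or of finite width.} Define a model $\M_n$ on $\G_n$ by making
$e_c$ true at $f_n(c)$, $s$ true at $f_n(h_i)$ for $i<n$, and $t$ true at $f_n(h_i)$ for odd $i<n$.
In all other cases the variables are false. Put
\[
\nu_c=e_c\quad(c\in C),\qquad \nu_{h_i}=s\land\Dt^i\top\land\neg\Dt^{i+1}\top\quad(i<\omega).
\]
For $a\in C[n]$, the formula $\nu_a$ holds in $\M_n$ at $f_n(a)$ and nowhere else.

If $L_0$ is canonical, we work in the full unimodal language. Otherwise we use only the variables
$s$, $t$ and $e_c$. Fix a non-principal ultrafilter $\mathcal U$ on $\omega$. For $a\in C[\omega]$,
the set
\[
\Gamma_a=\bigl\{\alpha:\{n: a\in C[n]\text{ and }\M_n,f_n(a)\models\alpha\}\in\mathcal U\bigr\}
\]
is a point of the canonical frame of $L_0$, and it contains $\nu_a$. Let $a\ne b$. Then
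$\nu_b\notin\Gamma_a$, so $\Gamma_a\ne\Gamma_b$. If $a<b$, then $\Bh\alpha\in\Gamma_a$ implies
$\alpha\in\Gamma_b$, so $\Gamma_a$ sees $\Gamma_b$. If $a\not<b$, then $\Bh\neg\nu_b\in\Gamma_a$,
so $\Gamma_a$ does not see $\Gamma_b$. Thus $a\mapsto\Gamma_a$ is an embedding, and we are done if
$L_0$ is canonical.

Moreover, $\Bh(\nu_a\to\alpha)\in\Gamma_a$ for every $\alpha\in\Gamma_a$. So no successor of
$\Gamma_a$ other than $\Gamma_a$ itself contains $\nu_a$. Hence every $\Gamma_a$ is noneliminable,
and Fine's theorem settles the case of finite width.

\emph{Case 2: $L_0$ is a subframe logic.} Among the points $f_{2n}(h_i)$, $i<2n$, there are $n$ that
are all reflexive or all irreflexive. So we may assume that, for each $n$, the points $f_n(h_i)$
are all reflexive or all irreflexive. For infinitely many $n$, the same alternative holds and the
set of $c\in C$ with reflexive $f_n(c)$ is the same. Let $\G$ be $C[\omega]$ with points made
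reflexive according to this pattern. Every finite substructure of $\G$ is isomorphic to a
substructure of some $\G_n$, and so is a frame for $L_0$.

We show that $\G$ is a frame for $L_0$ by selecting maximal points, as in \cite{Fine85}. Suppose
that $\alpha$, written with $\Dh$ as its only modality, fails at $x$ in a model on $\G$. Keep $x$
and, for each subformula $\beta$ of $\alpha$, the $<$-maximal points satisfying $\beta$. Finitely
many points are kept, because all antichains in $C[\omega]$ are finite. As $\G$ is transitive and
$C[\omega]$ has no infinite ascending sequence, a point that sees a point satisfying $\beta$ also
sees a kept one. By induction, the subformulas of $\alpha$ retain their truth values in the
restricted model. So $\alpha$ fails in a frame for $L_0$, and $\alpha\notin L_0$.
\end{proof}

Now let $[L_0,\kkk]\subseteq L\subseteq L_0\times L_1$, and take $C$ and $N$ from
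Lemma~\ref{l:extremal}. If $(W,R_0,R_1)$ is a frame for $L$, then $(W,R_0)$ is a frame for $L_0$,
so $C[N,N]$ does not embed in it. By Lemma~\ref{l:limit}, $C[\omega]$ embeds in a frame $\F_0$ for
$L_0$. Its product with an infinitely branching frame for $L_1$ is a frame for $L$. So
Theorem~\ref{t:frames} applies.
\end{proof}

Corollary~\ref{c:width} is immediate, as every transitive logic of finite width omits a finite tree.

\begin{proof}[Proof of Corollary~\ref{c:univ}.]
Let $\mathcal C$ be the given class, and suppose that $L_0\ne\sfour$. A logic determined by an
elementary class is canonical \cite{Fine75}, so by Theorem~\ref{t:main} it is enough to find a
finite tree that $L_0$ omits.

A structure belongs to $\mathcal C$ iff all its finite substructures do. If $\mathcal C$ contained
the reflexive closures of all finite trees, then it would contain all reflexive and transitive
trees, finite or not. These determine $\sfour$, and we would have $L_0=\sfour$. So some finite tree
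$T$, with root $c_0$, embeds in no member of $\mathcal C$. By Lemma~\ref{l:tree} with $\ell=0$, we
have $\neg(e_{c_0}\land\Bh^+\tau_T)\in L_0$. This formula is refuted in every frame in which $T$
embeds, so $L_0$ omits $T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:gl}.]
Suppose that $L$ has the fmp and $L_0$ is of infinite depth. By Theorem~\ref{t:main}, $L_0$ omits
no finite tree. So it is not of finite width, and hence it is a subframe logic. If
$\gl\subseteq L_0$, then the frames for $L_0$ are irreflexive, and so every finite tree is a frame
for $L_0$. As $\gl$ is determined by the finite trees, $L_0=\gl$. If $\grz\subseteq L_0$, the same
argument with the reflexive closures of finite trees gives $L_0=\grz$.
\end{proof}

\medskip
\begin{proof}[Proof of Theorem~\ref{t:nontrans}.]
We follow the proof of \cite[Thm.~1]{Kurucz17}. At the two places where that proof uses weak
connectedness, we use up the extra width with dead ends, that is, points without $R_0$-successors.
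For a list $\bar a=a_1,\dots,a_{k-1}$ of variables, let
\[
\sigma(\bar a)=\bigwedge_{0<i<k}\Bigl(\Dh\bigl(a_i\land\bigwedge_{j\ne i}\neg a_j\land\Bh\bot\bigr)
\land\Bh\Bh\neg a_i\Bigr).
\]
If $x\models\sigma(\bar a)$, then $R_0(x)$ contains $k-1$ distinct dead ends that are seen by no
point of $R_0(x)$. So, if $R_0$ has width at most $k$ and $x\models\sigma(\bar a)$, then
\begin{equation}\label{comparable}
\text{any two points of $R_0(x)$ that are not dead ends are $R_0$-comparable.}
\end{equation}
Take disjoint lists $\bar a$, $\bar b$ and a further variable $p$. Let $\psi_k$ have the conjuncts
\begin{align}
\label{nt1} & \Dh(\Dh\top\land\Bh\Bh\bot)\land\Bh(\Dh\top\to\Dv p),\\
\label{nt2} & \Bv\Bh(p\to\Bh\neg p\land\Bh\Bh\neg p),\\
\label{nt3} & \Bv\bigl(\sigma(\bar a)\land\Dh(\sigma(\bar b)\land\Dh p\land\Bh\Bh\neg p)\bigr).
\end{align}

\begin{lemma}\label{l:ntinf}
No finite frame for $[\bw_k,\kkk]$ satisfies $\psi_k$.
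\end{lemma}

\begin{proof}
Suppose that $r\models\psi_k$ in a model on such a frame. Let $d(x)\le\infty$ be the supremum of
the numbers of steps in $R_0$-paths from $x$. By \rcom\ and \conf, $xR_1x'$ implies $d(x)=d(x')$.

By \eqref{nt1}, $d$ takes the value $1$ on $R_0(r)$. Choose $x\in R_0(r)$ with the largest finite
value of $d$. By \eqref{nt1} and \lcom, there are $u$ and $y$ such that $xR_1u$, $u\models p$ and
$rR_1yR_0u$. Then $d(u)=d(x)\ge1$. By \eqref{nt3}, $y\models\sigma(\bar a)$, and some
$v\in R_0(y)$ satisfies $\sigma(\bar b)\land\Dh p\land\Bh\Bh\neg p$. By \eqref{comparable} at $y$,
the points $u$ and $v$ are comparable. Both $u=v$ and $uR_0v$ contradict \eqref{nt2}, so $vR_0u$.

Let $v'\in R_0(v)$. We cannot have $v'R_0u$, as $v\models\Bh\Bh\neg p$. So by \eqref{comparable} at
$v$, either $v'$ is a dead end, or $v'=u$, or $uR_0v'$. In each case $d(v')\le d(u)$. Hence
$d(v)=d(u)+1$. By \rcom, there is $x'$ with $rR_0x'R_1v$. Then $d(x')=d(x)+1$, contrary to the
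choice of $x$.
\end{proof}

\begin{lemma}\label{l:ntsat}
If $\F_1$ branches infinitely, then $\psi_k$ is satisfiable in $\HH_k\times\F_1$.
\end{lemma}

\begin{proof}
Take $r$ and $m$ as in the proof of Lemma~\ref{l:sat}. Make $p$ true exactly at the points
$(m(y),y)$, $a_i$ at the points $(\omega^i,y)$, and $b_i$ at the points $((m(y)+1)^i,y)$, where
superscripts denote the added dead ends. Then $(\omega,r)\models\psi_k$. The first diamond in
\eqref{nt1} is witnessed by $(1,r)$ if $k=1$, and by $(0,r)$ otherwise. The rest of \eqref{nt1}
holds by the choice of $m$. Formula \eqref{nt2} holds because $\HH_k$ has no cycles. For each $y$,
the outer diamond in \eqref{nt3} is witnessed by $(m(y)+1,y)$.
\end{proof}

Together, Lemmas~\ref{l:ntinf} and \ref{l:ntsat} prove the theorem.
\end{proof}

\medskip
\begin{proof}[Proof of Theorem~\ref{t:com}.]
We generate a staircase that can be retraced in only one way. A similar staircase is used in
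\cite[Thm.~3]{Kurucz17}, for a pseudo-transitive second relation. Let $\chi$ have the conjuncts
\begin{align}
\label{cm1} & \Dv\Dh(p\land\Bv\neg q)\land\Bv\Dh q\land\Bh\Dv p,\\
\label{cm2} & \Bv\Bh\bigl(p\to\neg q\land\Bh(\neg p\land\neg q)\bigr),\\
\label{cm3} & \Bv\Bh\bigl(q\to\Bv(\neg p\land\neg q)\bigr).
\end{align}

\begin{lemma}\label{l:cominf}
Every frame for $[\kt,\kt]^{\mathit{com}}$ that satisfies $\chi$ is infinite.
\end{lemma}

\begin{proof}
Let $r\models\chi$. By \lcom\ and \rcom,
\[
\{u:\exists y\ rR_1yR_0u\}=\{u:\exists x\ rR_0xR_1u\}.
\]
Call this set $I$. The implications in \eqref{cm2} and \eqref{cm3} hold throughout $I$. We construct
$u_n,v_n\in I$ with $u_n\models p$, $v_n\models q$ and $u_{n+1}R_1v_nR_0u_n$.

By \eqref{cm1}, there is $u_0\in I$ satisfying $p\land\Bv\neg q$. Given $u_n$, take $y$ with
$rR_1yR_0u_n$. By \eqref{cm1}, some $v_n\in R_0(y)$ satisfies $q$. By \eqref{cm2}, neither
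$u_n=v_n$ nor $u_nR_0v_n$ holds, so $v_nR_0u_n$ by weak connectedness. Next, take $x$ with
$rR_0xR_1v_n$. By \eqref{cm1}, some $u_{n+1}\in R_1(x)$ satisfies $p$. By \eqref{cm2} and
\eqref{cm3}, neither $v_n=u_{n+1}$ nor $v_nR_1u_{n+1}$ holds, so $u_{n+1}R_1v_n$.

Suppose that $u_{n+1}=u_{m+1}$. Then $v_n$ and $v_m$ are $R_1$-comparable, so $v_n=v_m$ by
\eqref{cm3}. Then $u_n$ and $u_m$ are $R_0$-comparable, so $u_n=u_m$ by \eqref{cm2}. Thus any
repetition among the $u_n$ leads to $u_0=u_{j+1}$ for some $j$. This is impossible, as
$u_0\models\Bv\neg q$ and $u_{j+1}R_1v_j$.
\end{proof}

In $(\omega+1,>)\times(\omega+1,>)$, make $p$ true exactly at the points $(n,n)$ and $q$ at the
points $(n+1,n)$, for $n<\omega$. Then $\chi$ holds at $(\omega,\omega)$. So $\neg\chi\notin L$,
while $\neg\chi$ is valid in all finite frames for $L$ by Lemma~\ref{l:cominf}.
\end{proof}

\section{Discussion and open problems}\label{disc}

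We end by looking at the role of our assumptions, and at cases they leave out.

\smallskip
(I) Three of the \emph{assumptions of Theorem~\ref{t:main}} cannot be removed.
\begin{itemize}
\item A tree must be omitted, since $\sfour\times\sfive$ has the fmp.
\item Infinite depth is needed, by (II) of Section~\ref{intro}.
\item Infinite branching is needed, since $L_0\times L_1$ has the fmp whenever $L_0$ has the fmp
and $L_1$ is tabular \cite[Cor.~5.9]{GSS14}.
\end{itemize}
The assumption that $L_0$ is canonical, a subframe logic, or of finite width is used only to ensure
Kripke completeness and in Lemma~\ref{l:limit}. We do not know whether Kripke completeness alone
would suffice.

\smallskip
(II) The \emph{side branches} in $C[\omega]$ and $\HH_k$ are essential: Theorems~1 and 2 of
\cite{Kurucz17} become false if width one is merely replaced by width two. Let $L$ be the logic of
all finite products of a transitive frame of width at most two and a frame with the universal
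relation. Then $L$ has the fmp, and it contains $[\kfour,\sfive]$ and $[\bw_2,\sfive]$. We claim
that $(\omega+1,>)\times(\omega,\omega\times\omega)$ is nevertheless a frame for $L$.

Suppose that $\alpha$, written with diamonds only, holds at some point of a model on this frame.
Let the \emph{type} of $y<\omega$ be the set of subformulas of $\alpha$ true at $(\omega,y)$. Choose
a finite $Y\subseteq\omega$ representing all types. Choose $m<\omega$ so large that
\begin{itemize}
\item $\alpha$ holds at some $(n,y)$ with $n<m$ or $n=\omega$, and
\item for $y\in Y$, each $\Dh\beta$ in the type of $y$ has a witness $(n,y)$ with $n<m$.
\end{itemize}
Let $\G$ consist of an irreflexive root that sees two disjoint copies of $(m,>)$. Let $J$ be the
set of pairs $(y,y')$ such that $y$ and $y'$ have the same type and at least one of them is in $Y$.
In $\G\times(J,J\times J)$, let row $(y,y')$ copy the valuation of row $y$ on the root and the
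first chain, and that of row $y'$ on the second chain.

By induction, each point satisfies the same subformulas of $\alpha$ as the point it copies. The
step for $\Dh$ at the root uses the choice of $m$ and the equality of types. The step for $\Dv$
uses that both projections of $J$ are onto $\omega$. Identifying rows that agree on the variables
of $\alpha$, we obtain a finite product frame for $L$ satisfying $\alpha$. This proves the claim.

\smallskip
(III) Our methods say nothing about transitive logics that \emph{omit no finite tree}, such as the
logic of the reflexive closures of all finite binary trees. Does its product with $\sfive$ have the
fmp? In the \emph{non-transitive} case, the proof of Theorem~\ref{t:nontrans} depends on dead ends.
Does the commutator of $\kkk$ with the logic of all reflexive weakly connected frames have the fmp?

\begin{thebibliography}{99}

\bibitem{Bez01} G.~Bezhanishvili. Locally finite varieties. \emph{Algebra Universalis},
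46:531--548, 2001.

\bibitem{BK25} G.~Bezhanishvili and M.~Khan. Finite axiomatization of $\grz\times\sfive$ and
$\gl\times\sfive$. arXiv:2512.09381, 2025.

\bibitem{cz} A.~Chagrov and M.~Zakharyaschev. \emph{Modal Logic}. Oxford Logic Guides 35.
Clarendon Press, 1997.

\bibitem{Fine74} K.~Fine. Logics containing K4, part I. \emph{Journal of Symbolic Logic},
39:31--42, 1974.

\bibitem{Fine75} K.~Fine. Some connections between elementary and modal logic. In
\emph{Proceedings of the Third Scandinavian Logic Symposium}, pages 15--31. North-Holland, 1975.

\bibitem{Fine85} K.~Fine. Logics containing K4, part II. \emph{Journal of Symbolic Logic},
50:619--651, 1985.

\bibitem{gkwz03} D.~Gabbay, A.~Kurucz, F.~Wolter, and M.~Zakharyaschev. \emph{Many-Dimensional
Modal Logics: Theory and Applications}. Elsevier, 2003.

\bibitem{GSS14} D.~Gabbay, I.~Shapirovsky, and V.~Shehtman. Products of modal logics and tensor
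products of modal algebras. \emph{Journal of Applied Logic}, 12:570--583, 2014.

\bibitem{GS98} D.~Gabbay and V.~Shehtman. Products of modal logics, part 1. \emph{Logic Journal of
the IGPL}, 6:73--146, 1998.

\bibitem{Gabelaia05} D.~Gabelaia. \emph{Topological Semantics and Two-Dimensional Combinations of
Modal Logics}. PhD thesis, King's College London, 2005.

\bibitem{gkwz05} D.~Gabelaia, A.~Kurucz, F.~Wolter, and M.~Zakharyaschev. Products of `transitive'
modal logics. \emph{Journal of Symbolic Logic}, 70:993--1021, 2005.

\bibitem{Kurucz17} A.~Kurucz. Bimodal logics with a `weakly connected' component without the finite
model property. \emph{Notre Dame Journal of Formal Logic}, 58:287--299, 2017. Theorem numbers refer
to arXiv:1502.05834.

\bibitem{Shehtman05} V.~Shehtman. Filtration via bisimulation. In \emph{Advances in Modal Logic},
volume~5, pages 289--308. King's College Publications, 2005.

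\bibitem{SS26} V.~Shehtman and D.~Shkatov. Some prospects for semiproducts and products of modal
logics. arXiv:2607.17928.

\bibitem{Spaan93} E.~Spaan. \emph{Complexity of Modal Logics}. PhD thesis, University of Amsterdam,
1993.

\end{thebibliography}

\end{document}
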